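\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}

\newcommand{\problemdef}[3]{%
\begin{center}\begin{minipage}{0.95\linewidth}
\textsc{#1}\\[2pt]
\begin{tabular}{@{}p{0.10\linewidth}p{0.85\linewidth}@{}}
\textbf{Input:} & #2\\
\textbf{Task:} & #3
\end{tabular}
\end{minipage}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
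\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{The Complexity of Overparameterized ReLU Network Training:\\
An FPT Approximation Scheme for Every Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a ReLU network is W[1]-hard with respect to the data dimension~$d$, and with four neurons it is W[1]-hard to achieve any approximation ratio at all.
We show that this obstacle disappears under an overparameterization that depends on~$d$ alone.
For every architecture with $k$ neurons, of any depth, and for arbitrary data, we compute $2d+3$ networks of that architecture whose pointwise median has loss at most $1+\varepsilon$ times any achievable target.
The algorithm is deterministic, is fixed-parameter tractable in $d$, $k$, and~$\varepsilon$, and covers the $\ell^p$-losses from $p=0$ to $p=\infty$ as well as classification error.
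We also show that the overparameterization has to grow with~$d$.
For every constant factor the problem remains W[1]-hard, even if further layers of any size bounded in terms of $d$ may be added.
A factor $d^{c}$ with $c<1/4$ does not suffice unless cliques of size $\kappa$ can be found in time with exponent $o(\kappa)$.
\end{abstract}

\section{Introduction}

Does training a neural network become easy when the data have few dimensions?
\citet{FHN22} made this question precise in the language of parameterized complexity.
They proved that training a single rectified linear unit (ReLU) is W[1]-hard with respect to the dimension~$d$.
They then asked whether good worst-case approximation ratios are possible in FPT time, and what can be said about deeper networks.
\citet{FH23} showed that it is W[1]-hard even to decide whether four ReLUs can fit the data exactly.
This excludes every approximation ratio, as long as the output must have the prescribed architecture.

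In practice, one responds to a network that is hard to train by making it larger.
It is well known that this helps once the network grows with the number~$n$ of data points, but such a network can simply memorize the data.
We ask how much larger the network really has to be.
The answer turns out to be a factor polynomial in~$d$.
A linear factor always suffices, regardless of~$n$, the accuracy, the loss function, and the size and depth of the architecture.

An \emph{architecture} is a directed acyclic graph with $d$ input nodes, $k\ge1$ ReLU neurons, and one linear output neuron, together with a specification of which neurons have a bias.
Each ReLU neuron applies $[z]_+\coloneqq\max(0,z)$ to an affine combination of the values of its predecessors.
A vector $\theta$ of real weights and biases turns the architecture into a \emph{network} $f_\theta\colon\R^d\to\R$, and we write $\F$ for the set of all these networks.
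On data points $(\x_1,y_1),\dots,(\x_n,y_n)$, the \emph{$\ell^p$-loss} of a function $f$ is $\sum_i|f(\x_i)-y_i|^p$ for $p\in\left]0,\infty\right[$.
It is the number of indices with $f(\x_i)\ne y_i$ for $p=0$, and $\max_i|f(\x_i)-y_i|$ for $p=\infty$.
Throughout, $p$ is fixed and either rational or infinite.

A \emph{committee} is the pointwise median of $2d+3$ networks from~$\F$. We study the following problem.

\problemdef{Committee-ReLU($\ell^p$)}
{An architecture, data points $(\x_1,y_1),\dots,(\x_n,y_n)\in\Q^d\times\Q$, a rational target $\gamma\ge0$, and a rational $\varepsilon\in\left]0,1\right]$.}
{Find a committee with $\ell^p$-loss at most $(1+\varepsilon)\gamma$, or report correctly that no network in $\F$ has $\ell^p$-loss at most~$\gamma$.}

A committee is an ordinary ReLU network.
Indeed, we have $\max(u,v)=v+[u-v]_+$ and $\min(u,v)=u-[u-v]_+$, so the sorting network of \citet{AKS83} computes the median with $O(\log d)$ ReLU layers of width $O(d)$ and fixed weights.
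Thus, a committee widens each layer of the architecture by the factor $2d+3$ and has $(2d+3)k+O(d\log d)$ neurons in total.

\paragraph*{Related Work.}
Training one ReLU is NP-hard \citep{DWX20,GKMR21}.
Training two-layer networks is NP-hard for $d=2$ \citep{FH23}, and $\exists\R$-complete if there are two outputs \citep{BHJMW23}.
\citet{KS11} proved that, in unbounded dimension, it is NP-hard to learn an intersection of two halfspaces by any function of constantly many halfspaces.
Exact training algorithms were given by \citet{ABMM18} and \citet{FHN22} for two layers, and by \citet{BGR23} and \citet{Myr27} for deeper architectures.
In general, the exponent of $n$ in their running times grows with the number of weights.

The fixed-parameter algorithms we are aware of restrict the network, the data, or the guarantee.
\citet{FH23} solve the zero-error case for two-layer networks with positive output weights.
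\citet{Myr27} trains one ReLU with the number of positive labels that may be missed as an additional parameter.
\citet{AH08} approximate the minimum number of violated linear inequalities, and hence the classification error of one halfspace, within $1+\varepsilon$.
For deep networks, \citet{BMP23} obtain additive guarantees for bounded weights and data, and \citet{CKM21} learn networks from noiseless Gaussian examples.
The standard analyses of overparameterized training, such as those by \citet{LSS14} and \citet{ALS19}, need a width that grows with~$n$.

Our algorithm uses several known ideas.
Reweighting constraints and solving small subproblems goes back to boosting \citep{Fre95} and to geometric optimization \citep{Cla95,BG95}, and \citet{Keg03} used boosting with medians.
\citet{MY16} shrink a majority vote to a size proportional to the dual VC-dimension, and \citet{HKS19} extend this to real-valued functions.
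For neural networks, that size grows with the architecture.
To reach $2d+3$, we adapt the counting behind the fractional Helly theorem of \citet{Mat04}.

\paragraph*{Our Contributions.}
Our main result is that \textsc{Committee-ReLU($\ell^p$)} is fixed-parameter tractable with respect to $d$, $k$, and $\varepsilon$ for all $p$ (Theorem~\ref{thm:main}).
It makes no assumption on the data, the noise, or the magnitude of the weights.
This answers the approximation question of \citet{FHN22} for networks of every depth, in a bicriteria sense that the hardness result of \citet{FH23} makes unavoidable.
As far as we know, no FPT algorithm with any finite approximation ratio and an output size independent of $n$ had been given even for two-layer networks with four neurons.
For $p=\infty$ and for $\gamma=0$, the target is met exactly (Theorem~\ref{thm:max}).

Our second result is that substantially less overparameterization does not suffice (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}).
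It holds for data that four ReLUs fit exactly.
The algorithm may output a network of any depth and of any size bounded in terms of~$d$, provided that its first layer is narrow.
Table~\ref{tab:overview} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Complexity of competing with a given architecture, parameterized by $d$ and $k$ (and $\varepsilon$ in the last row). The lower bounds hold for $k=4$, two layers, and every approximation ratio. Here, $g$ is any computable function.}
\label{tab:overview}
\medskip
\begin{tabular}{ll}
\toprule
Permitted output & Complexity\\
\midrule
same architecture & W[1]-hard \citep{FH23}\\
first layer of constant width, size $g(d)$ & W[1]-hard (Corollary~\ref{cor:hard})\\
first layer of width $d^{c}$, $c<1/4$, size $g(d)$ & FPT only if \textsc{Clique} has exponent $o(\kappa)$ (Corollary~\ref{cor:hard})\\
median of $2d+3$ copies & ratio $1+\varepsilon$ in FPT time (Theorem~\ref{thm:main})\\
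\bottomrule
\end{tabular}
\end{table}

\paragraph*{Parameterized Complexity.}
We write $L$ for the bit length of the input.
An algorithm runs in \emph{FPT time} with respect to some parameters if it takes time $\Phi\cdot L^{O(1)}$, where $\Phi$ is a computable function of the parameters and the exponent does not depend on them.
A W[1]-hard problem has no such algorithm unless $\mathrm{FPT}=\mathrm{W[1]}$; see \citet{Cyg15} for background.
We state our lower bounds directly in terms of \textsc{Clique}.
They do not assume the Exponential Time Hypothesis, a refutation of which has been reported \citep[see][]{Myr27}.

\paragraph*{Sign Patterns.}
Signs take values in $\{-1,0,1\}$.
By the usual bound on the number of faces of a hyperplane arrangement, $h\ge1$ affine functions on $\R^e$ have at most $\sum_{i\le e}2^i\binom hi\le(3h)^e$ sign vectors.
The following observation is the only property of ReLU networks that our algorithms need.

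\begin{observation}\label{obs:signs}
For an architecture with $k$ ReLU neurons, one can compute $H_k\coloneqq(k+1)2^k$ integer polynomials in $(\theta,\x,t)$ whose signs determine the sign of $f_\theta(\x)-t$.
They have degree at most $k+1$ in $\theta$ and are affine in $(\x,t)$ for fixed~$\theta$.
\end{observation}

\begin{proof}
For every subset of the ReLU neurons, replace the rectifier by the identity on this subset and by zero elsewhere.
Take the $k$ arguments of the former rectifiers and the output minus~$t$.
Going through the neurons in topological order, we can read off from the signs of these polynomials which neurons are active.
This tells us which polynomial has the value $f_\theta(\x)-t$.
\end{proof}

\paragraph*{Notation.}
We write $[n]$ for $\{1,\dots,n\}$ and $\triangle$ for the symmetric difference.

\section{Hardness of Training with Small Overparameterization}\label{sec:hard}

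An \emph{$(m,s)$-network} is a network of any architecture that has at most $s$ ReLU neurons and in which at most $m$ neurons, the output neuron included, receive an arc from an input node.
For layered networks, the second condition says that the first hidden layer has width at most~$m$.
We reduce from the following problem, which is W[1]-hard with respect to~$\kappa$ \citep{Cyg15}.

\problemdef{Multicolored Clique}
{A graph $G$ whose vertices are partitioned into $\kappa\ge2$ color classes of $N\ge2$ vertices each.}
{Decide whether $G$ has a clique with one vertex of each color.}

\begin{theorem}\label{thm:hard}
Given an instance of \textsc{Multicolored Clique} and integers $m\ge2$ and $s\ge1$, one can compute data points in $\Z^d\times\{0,1\}$, where $d=\kappa(m+1)$, with the following properties.
\begin{enumerate}
\item[(i)] If $G$ has a multicolored clique, then a two-layer network with four ReLUs fits all points exactly.
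\item[(ii)] Otherwise, every $(m,s)$-network has error at least $1/2$ on some point.
\end{enumerate}
The computation is deterministic and takes time $\Phi(\kappa,m,s)\cdot N^{O(m^3\log m)}$ for a computable function~$\Phi$.
\end{theorem}

Like \citet{FHN22}, we reserve a block of coordinates for each color and encode vertices as points on a curve.
The new difficulty is that the network need not commit to one weight vector: it sees the projection of the data onto an arbitrary $m$-dimensional subspace~$W$.
We show that $O(m^2)$ colors suffice to certify that no vector in $W$ encodes a clique.
This can be seen as a version for subspaces of the hardness of list assignments due to \citet{GRS24}.
From the certificate we obtain two oppositely labeled clusters whose projections almost coincide.
Nearby clusters with opposite labels were also used by \citet{KS11}.

We identify each color class with $[N]$ and put $\mu(v)\coloneqq(1,v,\dots,v^m)$ for $v\in[N]$.
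A vector $\z\in\R^d$ consists of blocks $\z^{(1)},\dots,\z^{(\kappa)}\in\R^{m+1}$.
For $T\subseteq[\kappa]$, let $J_T\subseteq[d]$ be the set of coordinates in the blocks of~$T$.
A \emph{$T$-clique} is a tuple $\alpha\in[N]^T$ of pairwise adjacent vertices.
Its encoding $\w_\alpha\in\Z^d$ has block $\mu(\alpha_j)$ for $j\in T$ and is zero elsewhere. Let
\[
\tau\coloneqq(m+1)(m+2),\qquad \xi\coloneqq\frac1{4\tau m^3},\qquad \zeta\coloneqq\frac{\xi}{(N+1)^m}.
\]
We will twice use the following standard fact.
Every finite family of vectors contains a basis of its span in which all members of the family have coefficients in $[-1,1]$.
By Cramer's rule, a basis of maximum volume has this property.

\begin{lemma}\label{lem:local}
Suppose that $G$ has no multicolored clique, and let $W\subseteq\R^d$ be a linear subspace of dimension at most~$m$.
Then there is a nonempty set $T\subseteq[\kappa]$ with $|T|\le\tau$ such that, for every $T$-clique $\alpha$ and every $\z\in W$, the vectors $\z$ and $\w_\alpha$ differ by more than $\zeta$ in some coordinate of~$J_T$.
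\end{lemma}

\begin{proof}
For $\Lambda\subseteq[N]$ with $|\Lambda|\le m+1$ and $v\in\Lambda$, let $\lambda_{\Lambda,v}\in\R^{m+1}$ be the coefficient vector of the Lagrange polynomial $\prod_{v'\in\Lambda\setminus\{v\}}(X-v')/(v-v')$.
The denominators are nonzero integers, so $\|\lambda_{\Lambda,v}\|_1\le(N+1)^m$. Hence, for $v,v'\in\Lambda$,
\begin{equation}\label{eq:lagrange}
\|\z^{(j)}-\mu(v')\|_\infty\le\zeta
\quad\Longrightarrow\quad
\bigl|\ip{\lambda_{\Lambda,v}}{\z^{(j)}}-\mathbf 1[v=v']\bigr|\le\xi.
\end{equation}

For each color $j$, let $\Lambda_j$ be the set of all $v\in[N]$ such that $\|\z^{(j)}-\mu(v)\|_\infty\le\zeta$ for some $\z\in W$.
We claim that $|\Lambda_j|\le m$.
Otherwise, choose $\Lambda\subseteq\Lambda_j$ of size $m+1$ and a witness $\z_{v'}\in W$ for each $v'\in\Lambda$.
The square matrix with entries $\ip{\lambda_{\Lambda,v}}{\z_{v'}^{(j)}}$ has rank at most $\dim W\le m$.
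However, by \eqref{eq:lagrange} and $\xi<1/(m+1)$, it is strictly diagonally dominant and thus invertible. This proves the claim.

For $v\in\Lambda_j$, define the linear function $\chi_{j,v}(\z)\coloneqq\ip{\lambda_{\Lambda_j,v}}{\z^{(j)}}$ on~$W$.
Consider the family $\mathcal Q$ of the following functions on~$W$:
\begin{itemize}
\item $\sum_{v\in\Lambda_j}\chi_{j,v}-1$ for each color $j$, and
\item $\chi_{j,v}\cdot\chi_{j',v'}$ for all colors $j\ne j'$ and all non-adjacent $v\in\Lambda_j$ and $v'\in\Lambda_{j'}$.
\end{itemize}
These are polynomials of degree at most two on $W$, so their span has dimension at most $\binom{m+2}2=\tau/2$.
Choose a basis of maximum volume in $\mathcal Q$, and let $T$ be the set of colors that occur in it.
Then $1\le|T|\le\tau$.

Suppose that $\z\in W$ is within $\zeta$ of $\w_\alpha$ on all of $J_T$ for some $T$-clique~$\alpha$.
Then $\alpha_j\in\Lambda_j$ for all $j\in T$.
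By \eqref{eq:lagrange}, a basis function of the first kind has absolute value at most $m\xi$ at~$\z$.
Since $\alpha$ is a clique, a basis function of the second kind has absolute value at most $\xi(1+\xi)\le m\xi$.
Therefore, every function in $\mathcal Q$ has absolute value at most $(\tau/2)m\xi=1/(8m^2)$ at~$\z$.

The functions of the first kind now show that every color $j\in[\kappa]$ has a vertex $v_j\in\Lambda_j$ with $\chi_{j,v_j}(\z)>1/(2m)$.
The product of any two of these values exceeds $1/(4m^2)$.
By the functions of the second kind, $v_1,\dots,v_\kappa$ are pairwise adjacent, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Define the integers
\[
r\coloneqq dH_s,\quad B\coloneqq drN^m,\quad h\coloneqq\lceil\log_2(\tau(m+1))\rceil,\quad S\coloneqq N^\tau+1,\quad \Gamma\coloneqq4B(3S)^h/\zeta.
\]
Let $T\subseteq[\kappa]$ with $1\le|T|\le\tau$.
Since $|J_T|\le2^h$, we can assign distinct multilinear monomials in $h$ variables to the coordinates in~$J_T$.
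For $\sigma\in[S]^h$, let $\vu_T(\sigma)\in\Z^d$ contain the values of these monomials at $\sigma$, with zeros outside~$J_T$.
A \emph{candidate} for $T$ is a vector
\[
\va=\Gamma\vu_T(\sigma)-\vb,
\]
where $\sigma\in[S]^h$ and $\vb\in\Z^d$ has at most $m$ nonzero entries, all in $J_T$ and of absolute value at most $d\Gamma S^h$.
The candidate is \emph{safe} if $|\ip{\va}{\w_\alpha}|\ge3B$ for every $T$-clique~$\alpha$.

Let $X\coloneqq\{-r,\dots,r\}^d$.
The data set consists of the points $(\x,0)$ for $\x\in X$ and the points $(\x+\va,1)$ for $\x\in X$, where $\va$ ranges over the safe candidates of all sets~$T$.
There are at most $2^\kappa S^h\bigl(d(2d\Gamma S^h+1)\bigr)^m$ candidates, and each is tested against at most $N^\tau$ cliques.
Since $m\tau h\in O(m^3\log m)$, the running time is as claimed.

To prove (i), let $\w$ be the encoding of a multicolored clique.
Its entries are at most $N^m$, so $|\ip\w\x|\le B$ for all $\x\in X$.
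A safe candidate $\va$ for $T$ is supported on $J_T$, where $\w$ agrees with the encoding of a $T$-clique.
Thus, $|\ip{\w}{\x+\va}|\ge2B\ge B+1$ for all $\x\in X$. All points are therefore fitted by
\[
\x\mapsto[\ip\w\x-B]_+-[\ip\w\x-B-1]_++[-\ip\w\x-B]_+-[-\ip\w\x-B-1]_+.
\]

To prove (ii), let $f$ be an $(m,s)$-network, and let $W$ be the span of the weight vectors that its neurons apply to the input.
Then $\dim W\le m$, and $f$ is invariant under translations by vectors in~$W^\perp$.
Let $T$ be the set given by Lemma~\ref{lem:local}.
We first find a safe candidate close to~$W^\perp$.

Among the coordinate functions $\z\mapsto z_i$ on $W$ with $i\in J_T$, choose a basis of maximum volume, indexed by $I\subseteq J_T$.
Then $|I|\le m$, and there are $c_{il}\in[-1,1]$ with $z_i=\sum_{l\in I}c_{il}z_l$ for all $\z\in W$ and $i\in J_T$.
By linear independence, for every $T$-clique $\alpha$ there is a vector $\z_\alpha\in W$ that agrees with $\w_\alpha$ on~$I$.
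By Lemma~\ref{lem:local}, the multilinear polynomial
\[
P_\alpha(\sigma)\coloneqq\ip{\vu_T(\sigma)}{\w_\alpha-\z_\alpha}
\]
has a coefficient of absolute value at least~$\zeta$.

If $\max(|c_0|,|c_1|)\ge\zeta'>0$, then at most one integer $j\in[S]$ satisfies $|c_0+c_1j|<\zeta'/(3S)$.
Indeed, two such integers would give $|c_1|<2\zeta'/(3S)$ and then $|c_0|<\zeta'$.
There are fewer than $S$ different $T$-cliques.
Hence, we can fix $\sigma_1,\dots,\sigma_h\in[S]$ one at a time such that, in each step, the largest absolute coefficient of every $P_\alpha$ drops by a factor of at most~$3S$.
In the end, $\Gamma|P_\alpha(\sigma)|\ge\Gamma\zeta(3S)^{-h}=4B$ for all~$\alpha$.

Write $\vu\coloneqq\vu_T(\sigma)$.
Define $\vb^*\in\R^d$ by $b^*_l\coloneqq\Gamma\sum_{i\in J_T}u_ic_{il}$ for $l\in I$ and $b^*_l\coloneqq0$ otherwise.
Then $\va^*\coloneqq\Gamma\vu-\vb^*$ lies in $W^\perp$, and $\|\vb^*\|_\infty\le d\Gamma S^h$.
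Since $\w_\alpha-\z_\alpha$ vanishes on $I$, we have
\[
|\ip{\va^*}{\w_\alpha}|=|\ip{\va^*}{\w_\alpha-\z_\alpha}|=\Gamma|P_\alpha(\sigma)|\ge4B.
\]
Rounding $\vb^*$ to the nearest integer vector gives a candidate $\va=\va^*+\ve$ with $\|\ve\|_\infty\le1/2$.
It is safe because $|\ip{\ve}{\w_\alpha}|\le dN^m\le B$.

Now suppose that $f$ has error less than $1/2$ on all data points. Then
\[
f(\x)<1/2<f(\x+\va)=f(\x+\ve)\qquad\text{for all }\x\in X.
\]
By Observation~\ref{obs:signs}, the sign of $f-1/2$ is determined by the signs of at most $H_s$ affine functions.
For every $\x\in X$, one of them, say $\psi$ with gradient $\vc$, has different signs at $\x$ and $\x+\ve$.
This implies $\vc\ne\mathbf0$ and $|\psi(\x)|\le|\ip\vc\ve|\le d\|\vc\|_\infty/2$.
Consider a coordinate $i$ with $|c_i|=\|\vc\|_\infty$.
On every line parallel to the $i$-th axis, at most $d+1$ points of $X$ satisfy the last inequality.
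Therefore, $(2r+1)^d\le H_s(d+1)(2r+1)^{d-1}$, which contradicts $r=dH_s$.
\end{proof}

For computable functions $m(d),g(d)\ge4$, let \textsc{Gap-ReLU($m,g$)} be the problem of distinguishing data that a two-layer network with four ReLUs fits exactly from data on which every $(m(d),g(d))$-network has error at least $1/2$ at some point.
A training algorithm that outputs $(m(d),g(d))$-networks and achieves any finite approximation ratio must fit data of the first kind exactly, so it solves this problem.

\begin{corollary}\label{cor:hard}
Let $g\ge4$ be any computable function.
\begin{enumerate}
\item[(a)] For every constant $m\ge4$, \textsc{Gap-ReLU($m,g$)} is W[1]-hard with respect to~$d$.
\item[(b)] Let $0<c<1/4$ and $m(d)=\max\{4,\lfloor d^c\rfloor\}$, where $c$ is rational.
If \textsc{Gap-ReLU($m,g$)} is fixed-parameter tractable with respect to $d$, then \textsc{Multicolored Clique} can be solved in time $\Phi(\kappa)\cdot N^{O(\kappa^{3c/(1-c)}\log\kappa)}$, and hence in time $\Phi(\kappa)\cdot N^{o(\kappa)}$.
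\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $s=g(\kappa(m+1))$.
For constant $m$, this is a parameterized reduction.
For (b), use the integer $m=\max\{4,\lceil(2\kappa)^{c/(1-c)}\rceil\}$, which satisfies $d^c\le(2\kappa m)^c\le m$.
\end{proof}

In particular, an overparameterization of $d^{\Omega(1)}$ is necessary as soon as the exponent of \textsc{Clique} grows like any positive power of~$\kappa$.

\section{FPT Algorithm for Every Architecture with Maximum Norm}\label{sec:max}

We now turn to algorithms and begin with the $\ell^\infty$-loss, which includes the zero-error case.

\begin{theorem}\label{thm:max}
In deterministic FPT time with respect to $d$ and $k$, one can find a committee with $\ell^\infty$-loss at most $\gamma$ or report correctly that no network in $\F$ has $\ell^\infty$-loss at most~$\gamma$.
\end{theorem}

A \emph{constraint} is a condition on a function $f$ of the form $f(\x)\bowtie t$, where $\x\in\Q^d$, $t\in\Q$, and ${\bowtie}\in\{\le,<,\ge,>\}$.
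Sets of constraints may contain copies, which count as different elements.
For a set $K$ of constraints, $V_K(f)$ denotes the subset violated by~$f$.
A \emph{conflict} is a set of constraints that no single network in $\F$ satisfies.
Theorem~\ref{thm:max} follows by applying the next statement to the $2n$ constraints $f(\x_i)\le y_i+\gamma$ and $f(\x_i)\ge y_i-\gamma$.
The bound on the size of the conflict will be needed in Section~\ref{sec:lp}.

\begin{proposition}\label{prop:conflict}
There are a computable bound $M=M(d,k)$ and a deterministic algorithm that, given a set $K$ of constraints, returns either a committee satisfying $K$ or a conflict of size at most $M$ contained in~$K$.
It runs in FPT time with respect to $d$ and~$k$.
\end{proposition}

We rely on two published results.

\begin{itemize}
\item \emph{Sample points} \citep[Chapter~13]{BPR06}.
Given $s\ge2$ integer polynomials of degree at most $\Delta$ in $P$ variables with coefficients of bit length $L$, one can list all their sign vectors on $\R^P$, each with a real algebraic point attaining it, in time $(s\Delta)^{O(P)}L^{O(1)}$.
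The sign of a further polynomial of this kind at such a point can be determined within the same bound.

\item \emph{Deterministic nets} \citep{CM96}.
Let $\mathcal R$ be a family of subsets of a finite set~$K$.
Suppose that, for every $A\subseteq K$ with $|A|\ge2$, there are at most $|A|^D$ sets $A\cap Y$ with $Y\in\mathcal R$, and that they can be listed in time $C|A|^{D+1}$.
Then, for $0<\delta\le1/2$, one can deterministically compute a set of $O((D/\delta)\log(D/\delta))$ elements of $K$ that meets every $Y\in\mathcal R$ with $|Y|>\delta|K|$.
This takes time $(D/\delta)^{O(D)}\cdot C\cdot|K|^{O(1)}$.
\end{itemize}

Accordingly, the weights we compute are real algebraic numbers in an exact representation.
For two-layer networks they can be taken rational: after the output weights are normalized to $\pm1$, the polynomials of Observation~\ref{obs:signs} are affine in the remaining weights.

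\begin{lemma}\label{lem:net}
Given a set $K$ of constraints and $0<\delta\le1/2$, one can compute sets $S\subseteq K$ and $\G\subseteq\F$ with the following properties in FPT time with respect to $d$, $k$, and~$\delta$.
The sizes of both sets are bounded by a computable function of $d$, $k$, and~$\delta$.
\begin{enumerate}
\item[(a)] For every $f\in\F$, there is a $g\in\G$ with $V_S(g)=V_S(f)$.
\item[(b)] If $f\in\F$ satisfies $S$, then $|V_K(f)|\le\delta|K|$.
\item[(c)] If $f,g\in\F$ and $V_S(f)=V_S(g)$, then $|V_K(f)\mathbin{\triangle}V_K(g)|\le\delta|K|$.
\end{enumerate}
The sets $V_K(g)$ for $g\in\G$ can be computed within the same time.
\end{lemma}

\begin{proof}
Let $A\subseteq K$.
By Observation~\ref{obs:signs}, the set $V_A(f_\theta)$ is determined by the signs of $H_k|A|$ polynomials of degree at most $k+1$ in the $O(k(d+k))$ entries of~$\theta$.
Using sample points, we can list all sets $V_A(f)$ with $f\in\F$, each with a network attaining it.
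For $|A|\ge2$, there are at most $|A|^{\poly(d,k)}$ such sets, and the time needed is $|A|^{\poly(d,k)}L^{O(1)}$.
The same bounds hold for their pairwise symmetric differences.

We can therefore apply the result on deterministic nets, with $D=\poly(d,k)$, to the family of all sets $V_K(f)$ and $V_K(f)\mathbin{\triangle}V_K(g)$ with $f,g\in\F$.
The resulting set $S$ has properties (b) and~(c).
The listing for $A=S$ gives~$\G$.
Evaluating signs at the sample points gives the sets $V_K(g)$.
\end{proof}

The next lemma is the source of the number $2d+3$.
A network may have many weights, but a constraint has only $d+1$ real parameters.
Let $R=R(d,k)$ be the smallest positive integer with
\begin{equation}\label{eq:R}
\binom R{d+2}>2^{2d+6}(3H_kR)^{d+1}.
\end{equation}
It exists because the left-hand side has the larger degree in~$R$.

\begin{lemma}\label{lem:select}
Let $g_1,\dots,g_\rho\in\F$, and suppose that every constraint in $K$ is violated by at most $\rho/(2R)$ of these networks.
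Then one can choose $2d+3$ of them, with repetitions allowed, whose median satisfies~$K$.
\end{lemma}

\begin{proof}
We use a sampling argument in the style of \citet{CS89} and \citet{Mat04}.
All networks below are drawn independently and uniformly from $g_1,\dots,g_\rho$.
Let $\pi$ be the probability that, for $d+2$ random networks, some constraint in $K$ is violated by all of them.

Draw networks $h_1,\dots,h_R$.
Call $Q\subseteq[R]$ a \emph{pattern} if some constraint in $K$ is violated by exactly the networks $h_i$ with $i\in Q$.
By Observation~\ref{obs:signs}, the pattern of a constraint $f(\x)\bowtie t$ is determined by $\bowtie$ and by the signs of $H_kR$ affine functions at $(\x,t)\in\R^{d+1}$.
Hence, there are always at most $4(3H_kR)^{d+1}$ patterns.

Fix $Q\subseteq[R]$ with $|Q|=d+2$.
With probability $\pi$, some constraint is violated by all $h_i$ with $i\in Q$.
Condition on these networks and fix such a constraint.
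By the union bound, the probability that one of the other networks also violates it is at most $R\cdot1/(2R)=1/2$.
Thus, $Q$ is a pattern with probability at least $\pi/2$.
Summing over all $Q$ gives
\[
\binom R{d+2}\cdot\frac\pi2\le4(3H_kR)^{d+1},
\]
and \eqref{eq:R} yields $\pi<2^{-(2d+3)}$.

Now draw $2d+3$ networks.
The probability that some $d+2$ of them violate a common constraint is at most $\binom{2d+3}{d+2}\pi<1$.
So there is a choice in which every constraint is satisfied by at least $d+2$ networks.
A half-line that contains $d+2$ out of $2d+3$ numbers contains their median.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conflict}]
Let $\nu\coloneqq|K|\ge1$ and put
\[
\delta\coloneqq1/(8R),\qquad\lambda\coloneqq\lceil\log_2(2\nu)\rceil,\qquad\rho\coloneqq4R\lambda.
\]
Let $M$ be the bound on $|S|$ in Lemma~\ref{lem:net} for this~$\delta$. It depends only on $d$ and~$k$.

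We start with one copy of each constraint and perform $\rho$ rounds.
In round $i$, we apply Lemma~\ref{lem:net} to the current set of copies.
If no network in $\G$ satisfies $S$, then the constraints underlying $S$ form a conflict by~(a), and we return it.
Otherwise, we choose $g_i\in\G$ satisfying $S$ and double the number of copies of every constraint that $g_i$ violates.

By~(b), each round multiplies the total number of copies by at most $1+\delta\le2^{2\delta}$.
Hence, this number never exceeds $\nu2^{2\delta\rho}=\nu2^\lambda\le4\nu^2$, and all rounds together take FPT time.

Suppose that all rounds are completed.
A constraint violated in $v$ rounds then has $2^v$ copies, so $2^v\le\nu2^\lambda\le2^{2\lambda}$ and $v\le2\lambda=\rho/(2R)$.
By Lemma~\ref{lem:select}, some $2d+3$ of the networks $g_1,\dots,g_\rho$ form a committee that satisfies~$K$.
We find it by trying all $\rho^{2d+3}$ choices, each of which is checked using the sets $V_K(g_i)$.
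This takes FPT time because $\lambda^{2d+3}\le(2d+3)^{O(d)}\nu$.
\end{proof}

Theorem~\ref{thm:max} does not contradict the hardness of the zero-error case, since the algorithm may find a committee even when no single network fits the data.

\section{FPT Approximation Scheme for Every Architecture with $\ell^p$-Loss}\label{sec:lp}

In this section, we prove our main result.

\begin{theorem}\label{thm:main}
For every rational $p\ge0$ and for $p=\infty$, \textsc{Committee-ReLU($\ell^p$)} can be solved deterministically in time $\Phi(d,k,\varepsilon)\cdot L^{O(1)}$ for a computable function~$\Phi$.
\end{theorem}

We will express the loss as a number of violated constraints.
If some network violates at most $b$ constraints, then deleting disjoint conflicts until Proposition~\ref{prop:conflict} returns a committee loses at most $Mb$ constraints.
To replace the factor $M$ by $1+\varepsilon$, we collect many disjoint conflicts before deleting anything.
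The unknown network violates at least a $1/M$ fraction of their union, however small $b$ is compared with the number of all constraints.
Its behavior on a bounded number of constraints from the union therefore identifies these violations almost exactly, and we can afford to guess that behavior.

\begin{proposition}\label{prop:outliers}
Given a set $K$ of constraints, an integer $b\ge0$, and $\varepsilon\in\left]0,1\right]$, one can find a committee that violates at most $(1+\varepsilon)b$ constraints, or report correctly that every network in $\F$ violates more than~$b$.
This takes deterministic FPT time with respect to $d$, $k$, and~$\varepsilon$.
\end{proposition}

\begin{proof}
Let $M$ be as in Proposition~\ref{prop:conflict} and put
\[
q\coloneqq\left\lfloor\frac{\varepsilon b}{2M}\right\rfloor+1,\qquad
\delta\coloneqq\frac\varepsilon{4M},\qquad
\Delta\coloneqq\left\lceil\frac{4M}\varepsilon\right\rceil.
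\]
We build a search tree of depth at most~$\Delta$.
Each node carries a set $Z\subseteq K$ of discarded constraints, with $Z=\emptyset$ at the root.
A node is processed as follows.
\begin{enumerate}
\item Set $U\coloneqq\emptyset$. Apply Proposition~\ref{prop:conflict} to $K\setminus(Z\cup U)$, and if it returns a conflict, add this conflict to~$U$. Repeat until a committee is returned or $q$ conflicts have been added.
\item If a committee was returned, then the node is a leaf. If moreover $|Z|+|U|\le(1+\varepsilon)b$, output the committee and stop.
\item If no committee was returned and the depth of the node is less than $\Delta$, apply Lemma~\ref{lem:net} to $U$ and~$\delta$. For every $g\in\G$, create a child with the set $Z\cup V_U(g)$.
\end{enumerate}
If no node outputs a committee, we report that every network violates more than $b$ constraints.

Both the depth and the branching of the tree are bounded in terms of $d$, $k$, and~$\varepsilon$.
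Conflicts are nonempty, so each node makes at most $|K|+1$ calls in Step~1.
Thus, the algorithm runs in FPT time.
A committee output in Step~2 violates only constraints in $Z\cup U$ and is therefore a valid answer.

It remains to show that a committee is output whenever there is an $f^*\in\F$ such that $V^*\coloneqq V_K(f^*)$ has size at most~$b$.
Call a node at depth $j$ \emph{good} if
\begin{equation}\label{eq:good}
|Z\cap V^*|\ge\frac{jq}2
\qquad\text{and}\qquad
|Z\setminus V^*|\le\frac\varepsilon2\,|Z\cap V^*|.
\end{equation}
The root is good.
Since $\Delta q/2\ge2Mq/\varepsilon>b$, every good node has depth less than~$\Delta$.

Consider a good node at which no committee is returned.
Then $U$ is a union of $q$ disjoint conflicts, and $f^*$ violates a constraint in each of them.
Hence, $|U|\le qM$ and $|U\cap V^*|\ge q$.
By Lemma~\ref{lem:net}(a) and~(c), there is a $g\in\G$ such that $Y\coloneqq V_U(g)$ satisfies
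\[
|Y\mathbin{\triangle}(U\cap V^*)|\le\delta|U|\le\frac{\varepsilon q}4.
\]
It follows that
\[
|Y\cap V^*|\ge q-\frac{\varepsilon q}4\ge\frac q2
\qquad\text{and}\qquad
|Y\setminus V^*|\le\frac{\varepsilon q}4\le\frac\varepsilon2\,|Y\cap V^*|.
\]
As $Y$ and $Z$ are disjoint, the child with the set $Z\cup Y$ is good.

Consequently, a committee is returned at a good node of maximum depth.
There, \eqref{eq:good} gives $|Z|\le(1+\varepsilon/2)b$, and we have $|U|\le(q-1)M\le\varepsilon b/2$.
So the test in Step~2 succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $p=\infty$ or $\gamma=0$, we use Theorem~\ref{thm:max}.
If $p=0$, we apply Proposition~\ref{prop:outliers} with $b=\lfloor\gamma\rfloor$ to the constraints $f(\x_i)\le y_i$ and $f(\x_i)\ge y_i$ for $i\in[n]$.
The number of these constraints that a function violates equals its $\ell^0$-loss.

Now let $0<p<\infty$ and $\gamma>0$. Put
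\[
\varepsilon'\coloneqq\frac1{\lceil3/\varepsilon\rceil},\qquad
b\coloneqq\frac n{\varepsilon'},\qquad
u\coloneqq\frac\gamma b,\qquad
J\coloneqq b+n+1.
\]
For each $j\in[J]$, use bisection to find a rational number $t_j>0$ with $ju\le t_j^p<(j+1)u$.
These numbers increase with $j$, and they are found in time polynomial in $L$ and $1/\varepsilon$.
Let $K$ consist of the $2nJ$ constraints
\[
f(\x_i)\le y_i+t_j\qquad\text{and}\qquad f(\x_i)\ge y_i-t_j\qquad(i\in[n],\ j\in[J]).
\]
For any function $f$, let $v_i$ be the number of violated constraints that belong to the $i$-th data point.
This is the number of indices $j$ with $t_j<|f(\x_i)-y_i|$. Therefore,
\begin{equation}\label{eq:levels}
v_iu\le|f(\x_i)-y_i|^p,
\qquad\text{and}\qquad
|f(\x_i)-y_i|^p\le(v_i+2)u\quad\text{if }v_i<J.
\end{equation}

We apply Proposition~\ref{prop:outliers} to $K$, $b$, and~$\varepsilon'$.
By the first inequality in \eqref{eq:levels}, a network with loss at most $\gamma$ violates at most $\gamma/u=b$ constraints.
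So a negative answer is correct for the training problem as well.
Otherwise, we obtain a committee with $\sum_iv_i\le(1+\varepsilon')b=b+n<J$.
By the second inequality in \eqref{eq:levels}, its loss is at most
\[
\sum_{i=1}^n(v_i+2)u\le(b+3n)u=(1+3\varepsilon')\gamma\le(1+\varepsilon)\gamma.\qedhere
\]
\end{proof}

The target $\gamma$ need not be known.
Let $\OPT$ be the infimum of the loss over~$\F$, and let $\beta$ be a positive integer.
We first try $\gamma=0$.
If this fails, we start from an upper bound on the loss of the zero network and divide $\gamma$ by $1+\varepsilon$ until the algorithm gives a negative answer or $\gamma\le2^{-\beta}$.
The last committee found has loss at most $(1+\varepsilon)^2\max\{\OPT,2^{-\beta}\}$, and the running time is polynomial in~$\beta$.
For two-layer networks, the term $2^{-\beta}$ can be dropped.
There, the smallest $\ell^\infty$-loss is the value of one of finitely many linear programs of polynomial size, one for each choice of output signs and activation patterns.
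Hence, either zero loss is attained or $\OPT\ge2^{-\poly(L)}$.

Proposition~\ref{prop:outliers} also covers binary classification.
For labels $y_i\in\{-1,1\}$ and constraints $y_if(\x_i)>0$, it gives a majority vote of $2d+3$ networks that makes at most $1+\varepsilon$ times as many mistakes as the best network in~$\F$.

Finally, the algorithm is not practical.
Since $R$ and $M$ are bounded by $2^{\poly(d,k)}$, the parameter dependence is $2^{\poly(d,k)}$ in Theorem~\ref{thm:max} and $\exp\bigl(2^{\poly(d,k)}\varepsilon^{-1}\log(2/\varepsilon)\bigr)$ in Theorem~\ref{thm:main}.

\section{Conclusion}

For every architecture, widening the layers by a factor $2d+3$ and appending a fixed median circuit makes near-optimal training fixed-parameter tractable on arbitrary data.
No constant factor can achieve this unless $\mathrm{FPT}=\mathrm{W[1]}$, and a factor $d^{\Omega(1)}$ is needed if the exponent of \textsc{Clique} grows polynomially.
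Several questions remain open.

\begin{itemize}
\item What is the right exponent of the overparameterization? If \textsc{Clique} has no algorithm with exponent $o(\kappa)$, our results place the factor between $d^{1/4-o(1)}$ and $O(d)$.
\item For $p<\infty$ and $\gamma>0$, can a network whose size depends only on $d$ and $k$ be trained in FPT time to reach the target exactly? Short of that, can the running time be made polynomial in $1/\varepsilon$?
\item Can the dependence on $d$ and $k$ in Theorem~\ref{thm:main} be made singly exponential?
\end{itemize}

\end{document}
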